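# Concurrent Composition for PAC Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior-aware composition lets a PAC-private curator answer adaptive queries while its mutual-information (MI) leakage grows linearly. The curator is stateful, whereas prediction services are usually replicated. We ask what happens when $K$ curators hold the same secret, each tracks only its own history, and one adversary interleaves queries to all of them.

We answer with an optimal composition theorem. For every $K$, total budget $B$ and prior success rate $p$, we determine the largest possible attack success rate. The bound holds for arbitrary interactive curators. Replicas of the posterior-aware Gaussian mechanism attain it in the limit, using only indicator queries.

The answer has a sharp threshold. One curator needs $\log m$ nats to disclose a uniform secret among $m$ candidates. For $K\ge2$, a total of $K/(K-1)$ nats discloses it with probability tending to one as $m\to\infty$, and no smaller total does. If the adversary is limited to $r$ sessions, the optimal success rate is $(1+o(1))B/\log^{(r)}(1/p)$ as $p\to0$, so each change of curator costs one logarithm. Small-budget membership guarantees survive: the bound of 51.08% after one million queries becomes at most 51.09% for any number of replicas.

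## 1. Introduction

PAC privacy [1] limits inference about a random secret by limiting the MI between the secret and what is released. Zhu, Sridhar and Devadas [2] extended it to a persistent secret under adaptive queries. Their curator calibrates noise to the posterior of the secret given the history, and its per-query budgets add up. This result underlies their private prediction service and later work on text generation [3].

Every answer changes the posterior, and the next answer needs the updated posterior. A service running on several machines must therefore either serialize all of its traffic or let each machine keep its own belief. The second option looks harmless. Each replica runs a provably private algorithm, and in differential privacy (DP), interleaving queries to interactive mechanisms costs nothing beyond ordinary composition [4–6].

The difficulty is that one replica's answers are side information for another. Consider two curators who hold a uniform bit string $S$ and charge each answer its MI under their own belief. The first reveals $S_1$ and charges one bit. The second is asked to return $S_2$ if $S_1$ has the value just learned, and a fair coin otherwise. It believes the condition holds with probability $1/2$, so it charges half a bit. The adversary keeps alternating, always conditioning on the known prefix, and the charges are
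$$1+\tfrac12+\tfrac12+\tfrac14+\tfrac14+\cdots\le3\text{ bits}.$$
A secret of any length has been disclosed. This leaves two questions. What do the budgets still guarantee? Is the Gaussian mechanism of [2], with its tiny per-query budget, equally vulnerable?

**Our Contributions.** We identify a function $d_K(q\|p)$, equal to the binary KL divergence when $K=1$, such that raising any attack's success rate from $p$ to $q$ requires total budget at least $d_K(q\|p)$ (Theorem 3.4). To our knowledge, this is the first concurrent composition theorem for PAC privacy.

We then show that replicas of [2] attain the bound (Theorem 4.2). The optimal attack tests candidates while keeping the replicas equally convinced of each one. For two replicas, the exact price of full disclosure is 2 nats, or about 2.885 bits. Finally, we determine the effect of limited interleaving, including the leading constant (Theorem 4.3).

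**Paper Organization.** Section 2 recalls the results we use. Section 3 gives the composition theorem and its guarantees, and Section 4 gives the matching attacks. Section 5 discusses earlier work and Section 6 concludes. Full proofs are in the appendix.

## 2. Background

### 2.1. PAC Privacy

Logarithms are natural. The secret $S$ is drawn from a fully supported distribution $P_S$ on a finite set $\mathcal S$. An attack is a criterion $\rho(\hat S,S)\in\{0,1\}$, where the guess $\hat S$ may be a candidate, a list, a membership bit or any other object. Its *prior success rate* is $\sup_{\hat s}\Pr[\rho(\hat s,S)=1]$.

If an attack with prior success rate $p$ succeeds with probability $q>p$ after observing $H$, then [1]
$$q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le I(S;H).\tag{1}$$
In particular, under a fixed MI budget, $q\to0$ as $p\to0$.

### 2.2. Posterior-Aware Composition

A *curator* is a randomized interactive algorithm that takes $S$ as input and answers a bounded number of queries. All message spaces are standard Borel.

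**Definition 2.1 (MI Budget).** A curator has *budget* $B$ if $I(S;H)\le B$ for every adversary that interacts with it alone, using coins independent of $S$. The history $H$ consists of these coins, the queries and the answers.

We need the curator of [2, Algorithm 1] only for scalar queries. It keeps a belief $\pi$, initially $P_S$. On a query $M:\mathcal S\to\mathbb R$ it releases
$$R=M(S)+\mathcal N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}_\pi(M)/(2b),\tag{2}$$
and updates $\pi$ by Bayes' rule. We call an instance of this curator a *replica*.

**Theorem 2.2 ([2]).** *A replica that answers at most $T$ queries has budget $bT$.*

## 3. Concurrent Composition

### 3.1. Setting

There are $K$ curators with the same secret $S$, independent coins and budgets $B_1,\dots,B_K$. Write $B=\sum_jB_j$. At each step the adversary chooses a curator and a query as a function of its whole history $H_{t-1}$, where $H_0$ holds its coins. Each curator sees only its own queries. After a bounded number $T$ of steps, the adversary outputs a guess.

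*Remark.* Theorem 2.2 does not apply to this interaction. It assumes that a query is independent of $S$ given the queried curator's own history. Our attacks are therefore consistent with [2].

### 3.2. Optimal Composition

Throughout, let
$$\varphi(x)=x\log x-x+1,\qquad \psi(l)=1-e^{-l}+(K-1)l.$$

**Definition 3.1 (Concurrent Divergence).** For $0<p<q<1$, let $0<\alpha<\beta$ be the unique solution of
$$\log\frac1p=\int_\alpha^\beta\frac{K\,dl}{\psi(l)},\qquad \log\frac1q=\int_\alpha^\beta\frac{Ke^{-l}\,dl}{\psi(l)}.\tag{3}$$
Define
$$d_K(q\|p)=K\left(\frac{\beta\,\psi(\alpha)}{\psi(\beta)}-\alpha\right).$$
For $B>0$, let $q_K(p,B)$ be the solution $q$ of $d_K(q\|p)=B$, or $1$ if there is none.

Appendix A.1 shows that this is well defined and that $d_K$ increases strictly in $q$. When $K=1$, equation (3) gives $q/p=e^{\beta-\alpha}$ and $(1-q)/(1-p)=e^{-\alpha}$, so $d_1=q\beta-\alpha$ is the left side of (1).

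The analysis compares the real interaction with a *decoupled* one, in which the curators receive independent secrets $S^1,\dots,S^K\sim P_S$. Let $Q$ be the law of the decoupled history, and put
$$\ell^j_t(s)=\frac{\Pr[S^j=s\mid H_t]}{P_S(s)},\qquad \ell_t=(\ell_t^1,\dots,\ell_t^K).$$

**Lemma 3.2 (Decoupling).**

1. *The real law of $(S,H_t)$ has density $\prod_j\ell_t^j$ with respect to $P_S\otimes Q$.*
2. *For each $s$, $\ell_t(s)$ is a bounded $Q$-martingale started at $\mathbf 1$. Only the queried coordinate changes at each step.*
3. $\mathbb E_{P_S\otimes Q}\,\varphi(\ell^j_T)\le B_j$.

*Proof.* The likelihood factorizes over curators. See Appendix A.2. ∎

The budgets thus control a sum over coordinates, while the attack benefits from their product. The next lemma, our main technical step, relates the two.

**Lemma 3.3 (Potential Function).** *Let $p,q,\alpha,\beta$ satisfy (3), and set*
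$$Y=(q/p)^{1/K},\qquad\lambda=\beta Y^{1-K},\qquad\Delta=Y(1-e^{-\beta}).$$
*There is a continuous $N:[0,\infty)^K\to[0,\infty)$ such that:*

- (a) $N(x)\ge\lambda\prod_jx_j-\Delta$;
- (b) $N(x)-\sum_j\varphi(x_j)$ *is concave in each coordinate separately;*
- (c) $N(\mathbf 1)=\lambda q-\Delta p-d_K(q\|p)$.

*Proof.* We construct $N$ from a one-dimensional differential equation. See Appendix A.3. ∎

**Theorem 3.4 (Concurrent Composition).** *Against any $K$ curators with total budget $B$, every attack with prior success rate at most $p$ succeeds with probability at most $q_K(p,B)$.*

*Proof.* We may assume $q=q_K(p,B)<1$. Take $N$ from Lemma 3.3, let $q'$ be the attack's success rate, and take expectations under $P_S\otimes Q$. Under this measure the guess is independent of $S$, so $\mathbb E\rho\le p$. By Lemma 3.2 and (b), $N(\ell_t)-\sum_j\varphi(\ell^j_t)$ is a supermartingale. Hence
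$$\lambda q'-\Delta p\le\mathbb E\Big[\rho\cdot\Big(\lambda\prod_j\ell_T^j-\Delta\Big)\Big]\le\mathbb E N(\ell_T)\le N(\mathbf 1)+B=\lambda q-\Delta p.\qquad∎$$

### 3.3. Privacy Guarantees

Both corollaries below are proved in Appendix A.1. The first concerns attacks with small priors, such as reconstruction.

**Corollary 3.5 (Disclosure Threshold).** *Let $K\ge2$. Then $q_K(p,B)=1$ exactly when*
$$B\ge\frac K{K-1}\big(1-p^{1-1/K}\big).$$
*The limit $q_K(0,B)=\lim_{p\to0}q_K(p,B)$ equals $1$ for $B\ge K/(K-1)$. For smaller $B$,*
$$q_K(0,B)=\exp\Big(-\int_{\alpha}^\infty\frac{Ke^{-l}}{\psi(l)}\,dl\Big),\qquad 1-e^{-\alpha}=\frac{K-1}{K}B,$$
*and $(K-1)B/K\le q_K(0,B)<1$.*

The second does not depend on the number of curators.

**Corollary 3.6 (Arbitrarily Many Curators).** *Let $B<1-p$, and let $\alpha>0$ solve $1-e^{-\alpha}-p(1-e^{-\alpha/p})=B$. For every $K$, an attack with prior success rate at most $p$ succeeds with probability at most*
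$$\exp\Big(-\int_\alpha^{\alpha/p}\frac{e^{-l}}l\,dl\Big).$$

**Concrete Guarantees.** The main configuration of [2] has $m=128$ and $B=10^6\cdot2^{-32}$. For one curator, (1) bounds membership inference by 51.08% and identification of the secret by 0.98%. Corollary 3.6 bounds them by 51.09% and 1.00%, however the million queries are allocated to replicas in advance. At this budget, the replicas can run without synchronization at almost no cost to either guarantee.

## 4. Optimal Attacks on Replicated Curators

### 4.1. Setting

Let $P_S$ be uniform on $m$ candidates. Replica $j$'s belief is proportional to weights $x^j(s)$, initially all $1$. Our adversary asks only queries of the form $\mathbf 1\{S=s\}$. By (2), the answer $R$ multiplies $x^j(s)$ by $\exp((R-\frac12)/\sigma^2)$ and leaves the other weights unchanged. The adversary can track all of these weights.

A *test* is a finite or infinite sequence of stages $(j_i,a_i,c_i)$, applied to a candidate as follows.

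> **Algorithm 1: Testing a Candidate $s$**
>
> For $i=1,2,\dots$:
> 1. While $a_i<x^{j_i}(s)<c_i$, send $\mathbf 1\{S=s\}$ to replica $j_i$.
> 2. If $x^{j_i}(s)\le a_i$, reject $s$ and stop.
>
> Accept $s$ if it passes every stage.

Let $e_i$ be the upper threshold of the previous stage at replica $j_i$, or $1$ if there is none. We require $0<a_i<e_i<c_i$. With $\theta_i=(e_i-a_i)/(c_i-a_i)$, define
$$\hat p=\prod_i\theta_i,\qquad\hat q=\prod_i\frac{\theta_ic_i}{e_i},$$
$$C_j=\sum_{i:\,j_i=j}\theta_1\cdots\theta_{i-1}\big[\theta_i\varphi(c_i)+(1-\theta_i)\varphi(a_i)-\varphi(e_i)\big].\tag{4}$$
As $b\to0$, $\hat p$ and $\hat q$ are the pass probabilities of a wrong candidate and of the true one. The next lemma shows that $C_j$ is the budget needed at replica $j$ to test all candidates.

**Lemma 4.1 (From Tests to Attacks).** *Fix $\varepsilon>0$ and a test with $C_j<B_j$ for all $j$. Let replica $j$ answer $\lfloor B_j/b\rfloor$ queries. For all large $m$, and then all small $b$:*

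1. *If the test is finite, some adversary outputs at most $(\hat p+\varepsilon)m$ candidates that include $S$ with probability at least $\hat q-\varepsilon$. It changes replica only between stages.*
2. *If the test is infinite and $\hat p=0$, some adversary outputs $S$ with probability at least $\hat q-\varepsilon$.*

*Proof.* We take a diffusion limit and apply the law of large numbers over candidates. See Appendix A.4. ∎

### 4.2. Unrestricted Interleaving

**Theorem 4.2 (Tightness).** *Fix $K\ge2$, $B>0$, $p\in(0,1)$ and $\varepsilon>0$. Let each of $K$ replicas answer $\lfloor B/(Kb)\rfloor$ queries. For all large $m$, and then all small $b$:*

1. *Some attack with prior success rate at most $p$ succeeds with probability at least $q_K(p,B)-\varepsilon$.*
2. *Some adversary identifies $S$ with probability at least $q_K(0,B)-\varepsilon$.*

*Proof.* The test visits the replicas cyclically and raises the candidate's $K$ weights together. It rejects when a weight falls from the common level $y(l)$ to $y(l)e^{-l}$, where
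$$y(l)=\exp\int_\alpha^l\frac{1-e^{-l'}}{\psi(l')}\,dl'.\tag{5}$$
Appendix A.5 evaluates (4) for this test. ∎

So Theorem 3.4 cannot be improved for any $K\ge2$, $p$ and $B$. Part 2 is also optimal, because identification has prior $1/m$ and $q_K(1/m,B)\to q_K(0,B)$.

*Remark.* The attack uses the general interface of [2, Algorithm 1], in which the adversary chooses the query and sees $R$. We do not claim that a particular classifier exposes these queries. Theorem 3.4 holds for every interface and every finite $m$ and $b$.

### 4.3. Limited Interleaving

A *session* is a maximal run of consecutive queries to one curator. Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 4.3 (Sessions).** *Fix $K\ge2$, $r\ge1$ and $B>0$. Consider all secret distributions, all $K$ curators of total budget $B$, and all attacks with prior success rate at most $p$ that use at most $r$ sessions. As $p\to0$, the supremum of their success rates is*
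$$(1+o(1))\,\frac{B}{\log^{(r)}(1/p)}.$$
*Two replicas suffice for the lower bound.*

*Proof.* We truncate the likelihood ratios at thresholds that grow as a tower, and build a test from similar thresholds. See Appendix A.6. ∎

The case $r=2$ describes a curator that restarts once and loses its belief. A single restart already weakens $B/\log(1/p)$ to $B/\log\log(1/p)$.

## 5. Related Work

**PAC Privacy.** Xiao and Devadas [1] introduced the framework. For a persistent secret, Xiao's composition theorem [7] requires an additional input-independent bound, and the theorem of [2], also used in [3], requires one belief for the whole history. Theorem 3.4 requires neither. That prior-dependent guarantees can compose badly is known. Kawamoto et al. [8] note that subadditivity of Shannon leakage may fail under adaptivity, and Bai et al. [9] exhibit collapse for Pufferfish privacy. Our results give the exact guarantee that remains for MI budgets.

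**Concurrent DP.** Vadhan and Wang [4] introduced concurrent composition for DP. Lyu [5] and Vadhan and Zhang [6] showed that the optimal noninteractive bounds continue to hold. Corollary 3.5 and Theorem 4.2 show how far PAC privacy departs from this.

**Information Complexity.** The decoupled history is a multiparty protocol on independent inputs, and the real history is the same protocol on equal inputs. Disclosure at bounded cost is thus a counterpart of Braverman's result that Equality has constant information complexity [10]. Iterated logarithms appear in the bounded-round results for Equality of Brody et al. [11]. These are the closest qualitative precedents, though they do not give our constants or trade-off.

Certifying optimality by a separately concave function is the method of Ma and Ishwar [12] and Braverman et al. [13]. Our test resembles the buzzer protocol for AND [13, 14], and advancing the lowest coordinate follows the index rules of Dumitriu et al. [15]. Dagan et al. [16] study how small errors reduce information cost. What we add is the potential of Lemma 3.3, which is exact for every $K$ and every pair $(p,q)$. Each stage of Algorithm 1 is a sequential probability ratio test [17].

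## 6. Conclusion

We determined the optimal guarantee that a total MI budget provides when several curators share a secret. Replication barely affects membership bounds at small budgets, but it permits full disclosure at $K/(K-1)$ nats. Our bound covers every split of the budget and is attained by the equal split. We have not determined the optimum for a prescribed unequal split, for a fixed number of candidates, or for replicas that synchronize periodically.

## References

[1] H. Xiao and S. Devadas. PAC privacy: Automatic privacy measurement and control of data processing. CRYPTO, 2023.

[2] X. Zhu, M. Sridhar and S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.

[3] M. Mirzadehsarcheshmeh and A. K. Khandani. PAC-private autoregressive generation: Calibrating noise to ensemble disagreement. arXiv:2609.05676, 2026.

[4] S. Vadhan and T. Wang. Concurrent composition of differential privacy. TCC, 2021.

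[5] X. Lyu. Composition theorems for interactive differential privacy. NeurIPS, 2022.

[6] S. Vadhan and W. Zhang. Concurrent composition theorems for differential privacy. STOC, 2023.

[7] H. Xiao. PhD thesis, MIT. Theorem 4.2, as restated in [2, Appendix A].

[8] Y. Kawamoto, K. Chatzikokolakis and C. Palamidessi. On the compositionality of quantitative information flow. arXiv:1611.00455, 2016.

[9] J. Bai, G. He, X. Gu, D. Kifer and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[10] M. Braverman. Interactive information complexity. STOC, 2012.

[11] J. Brody, A. Chakrabarti, R. Kondapally, D. Woodruff and G. Yaroslavtsev. Certifying equality with limited interaction. Algorithmica, 2016.

[12] N. Ma and P. Ishwar. The infinite-message limit of two-terminal interactive source coding. IEEE Trans. Inf. Theory, 2013.

[13] M. Braverman, A. Garg, D. Pankratov and O. Weinstein. From information to exact communication. STOC, 2013.

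[14] Y. Filmus, H. Hatami, Y. Li and S. You. Information complexity of the AND function in the two-party and multiparty settings. arXiv:1703.07833, 2017.

[15] I. Dumitriu, P. Tetali and P. Winkler. On playing golf with two balls. SIAM J. Discrete Math., 2003.

[16] Y. Dagan, Y. Filmus, H. Hatami and Y. Li. Trading information complexity for error. arXiv:1611.06650, 2016.

[17] A. Wald. Sequential tests of statistical hypotheses. Ann. Math. Statist., 1945.

[18] D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*, Section 11.2. Springer, 1979.

## Appendix A. Deferred Full Proofs

### A.1. Definition 3.1 and Corollaries 3.5 and 3.6

Fix $p$. The integral of $1/\psi$ diverges at both $0$ and $\infty$. The first equation of (3) therefore determines $\beta$ from $\alpha$, with $d\beta/d\alpha=\psi(\beta)/\psi(\alpha)$, and $\beta\to0$ as $\alpha\to0$. Differentiation gives
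$$\frac{d\log q}{d\alpha}=\frac{K(e^{-\alpha}-e^{-\beta})}{\psi(\alpha)}>0,\qquad\frac{d\,d_K}{d\alpha}=\frac{K\beta(e^{-\alpha}-e^{-\beta})}{\psi(\beta)}>0.$$
Since $e^{-\beta}\le\log q/\log p\le e^{-\alpha}$, the value $q$ increases from $p$ to $1$ as $\alpha$ ranges over $(0,\infty)$. Also $d_K\to0$ as $\alpha\to0$. This justifies Definition 3.1.

Let $y$ be as in (5), so that $y(\beta)=Y=(q/p)^{1/K}$. From $\psi'=K-(1-e^{-l})$ we get
$$y(l)\exp\Big(-\int_\alpha^l\frac K\psi\Big)=\frac{\psi(\alpha)}{\psi(l)},\qquad\text{and so}\quad pY=\frac{\psi(\alpha)}{\psi(\beta)}.\tag{6}$$
For $K\ge2$, substituting $(K-1)l=\psi(l)-(1-e^{-l})$ in the definition of $d_K$ yields
$$d_K=\frac K{K-1}\big[1-e^{-\alpha}-pY(1-e^{-\beta})\big].\tag{7}$$

*Corollary 3.5.* Letting $\alpha\to\infty$ in (7) gives the threshold. Now fix $B<K/(K-1)$ and let $p\to0$. Then $pY\le p^{1-1/K}\to0$, so $\alpha$ converges to the stated value and $\beta\to\infty$. This gives the formula. The lower bound follows from $\psi(l)\ge K(1-e^{-l})$.

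*Corollary 3.6.* Adding silent curators lets us take $K$ arbitrarily large. Fix $p$ and $\alpha'>\alpha$, and use $\alpha'$ as the lower limit in (3). As $K\to\infty$ we have $\psi(l)/K\to l$, so $\beta\to\alpha'/p$ and $Y\to1$. By (7),
$$d_K\to1-e^{-\alpha'}-p(1-e^{-\alpha'/p})>B.$$
Theorem 3.4 thus bounds the success rate by $\lim_Kq=\exp(-\int_{\alpha'}^{\alpha'/p}e^{-l}dl/l)$. Let $\alpha'\downarrow\alpha$. ∎

### A.2. Proof of Lemma 3.2

Given a curator's own history and query, its answer has a law depending on its secret. These finitely many laws all have densities with respect to their average. Multiplying the densities over time shows that the likelihood of $H_t$ given secrets $(s^1,\dots,s^K)$ has the form $\prod_jF^j_t(s^j)$, with respect to a measure that does not depend on the secrets. The factor $F^j$ changes only when curator $j$ answers.

Bayes' rule gives $\ell_t^j=F_t^j/\mathbb E_{P_S}F_t^j$. The density of $Q$ is $\prod_j\mathbb E_{P_S}F^j_t$, and that of the real history given $S=s$ is $\prod_jF_t^j(s)$. This proves part 1. Part 2 follows because posterior probabilities are martingales.

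The expectation in part 3 equals $I(S^j;H_T)$ in the decoupled experiment. An adversary facing curator $j$ alone can generate $H_T$ by sampling the other secrets and simulating the other curators. Definition 2.1 and data processing give the bound. ∎

### A.3. Proof of Lemma 3.3

**Construction.** Define $g=0$ on $(-\infty,0]$ and $g(L-1+e^{-L})=L$ for $L\ge0$. Where $g=L>0$,
$$g'=\frac1{1-e^{-L}},\qquad-\frac{g'}{g''}=4\sinh^2(L/2)\ge L^2.\tag{8}$$
For $x\in[0,\infty)^K$, put
$$k(u)=\#\{j:x_j<u\},\qquad\Gamma(u)=\lambda\prod_j\max(x_j,u).$$
Away from the coordinates of $x$ we have $\Gamma'=k\Gamma/u$. Let $U>\Delta$ solve
$$U\log\frac U{U-\Delta}=\Gamma(U).\tag{9}$$
The left side decreases strictly from $\infty$ to $\Delta$, and the right side is nondecreasing and unbounded. So $U$ is unique and continuous in $x$. Solve backward from $U$ the equation
$$n'(u)=k(u)\,g\big(n(u)/u\big),\qquad n(U)=\Gamma(U)-\Delta>0,\tag{10}$$
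and set $N(x)=n(0+)$.

The right side of (10) is continuous and nondecreasing in $n$, and it vanishes for $n\le0$. The distance between two solutions therefore cannot grow as $u$ decreases. It follows that the solution exists, is unique, and satisfies $0\le n\le n(U)$. It is constant below $\min_jx_j$. It also follows that $N$ is continuous on the open orthant, since the terminal data vary continuously with $x$ and $k$ varies continuously in $L^1$.

Monotonicity also gives a comparison principle. If $f(U)=n(U)$ and $f'\ge k\,g(f/u)$ on an interval ending at $U$, then $f\le n$ there. The same holds with both inequalities reversed.

Suppose that $\min_jx_j\le a:=U-\Delta$. The function $f(u)=u\log(u/a)-u+a$ has $f(U)=n(U)$ and $f'=g(f/u)\le k\,g(f/u)$ on $(a,U)$. Hence $n(a)\le f(a)=0$. So $N$ vanishes near the boundary of the orthant, and is continuous everywhere.

**Proof of (a).** For $u\le U$, let $l=\Gamma(u)/u$. Then $1-e^{-l}\le\Delta/u$. This is trivial for $u\le\Delta$, and otherwise follows from the monotonicity of the two sides of (9). Thus $g((\Gamma-\Delta)/u)\le l$, and
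$$(\Gamma-\Delta)'=kl\ge k\,g\big((\Gamma-\Delta)/u\big).$$
By comparison, $n\ge\Gamma-\Delta$. Let $u\to0$.

**Proof of (c).** Write $L(u)=g(n(u)/u)$. By (9) and (10), wherever $n>0$,
$$L(U)=\frac{\Gamma(U)}U=\log\frac U{U-\Delta},\qquad L'=g'\cdot\Big(\frac{kL}u-\frac n{u^2}\Big).\tag{11}$$
At $x=\mathbf 1$, the choice of $\lambda$ and $\Delta$ gives $U=Y$ and $L(Y)=\beta$. On $(1,Y)$, equation (11) reads $uL'=\psi(L)/(1-e^{-L})$, so $u=y(L)$. Hence $L(1)=\alpha$ and $N(\mathbf 1)=\alpha-1+e^{-\alpha}$. On the other hand, by (6),
$$\lambda q-\Delta p-d_K=pY\big(\beta-1+e^{-\beta}-K\beta\big)+K\alpha=K\alpha-\psi(\alpha)=\alpha-1+e^{-\alpha}.$$

**Proof of (b).** Vary one coordinate $v$ and fix the others. We may assume the others are positive, since otherwise $N=0$ along the line.

Let $U_0$ be the value of $U$ at $v=0$. For $v\le U_0$ we have $U=U_0$. For $v>U_0$, $U$ decreases strictly in $v$. Call $v$ *exceptional* if it equals $U_0$ or another coordinate, or if $v>U_0$ and $U$ equals another coordinate. There are finitely many exceptional values.

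Take a nonexceptional $v$ with $N>0$. Then $n>0$ throughout, and $n(u)$ is smooth in $v$ for $u<\tau:=\min(v,U)$. Its derivatives $w=\partial_vn$ and $z=\partial_v^2n$ satisfy
$$w'=\frac{kg'}uw,\qquad z'=\frac ku\Big(g'z+\frac{g''w^2}u\Big).\tag{12}$$
We claim that for all $u<\tau$,
$$v\,w^2\le uL^2\qquad\text{and}\qquad z\le1/v.\tag{13}$$

*Step 1: (13) holds in the limit $u\uparrow\tau$.* In this step $k$ denotes the count just below $\tau$.

Suppose $v<U_0$, so that $\tau=v$. Just above $v$, $n$ agrees with a solution $\bar n$ of the equation with count $k+1$, and $\bar n$ is locally independent of $v$. Differentiating $n(v;v)=\bar n(v)$ gives $kL+w=(k+1)L$, so $w=L$. Differentiating $w(v;v)=g(\bar n(v)/v)$ gives
$$\frac{kg'L}v+z=g'\Big(\frac{(k+1)L}v-\frac n{v^2}\Big).$$
Since $L-n/v=1-e^{-L}=1/g'$, we get $z=1/v$. Both parts of (13) are equalities.

Suppose instead $v>U_0$, so that $\tau=U<v$. Write $\dot U=dU/dv$ and $\kappa=L/(e^L-1)\in(0,1)$. Logarithmic differentiation of (9) gives
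$$\frac{\dot U}U\Big(1-\frac1\kappa-k\Big)=\frac1v.$$
Now differentiate $n(U)=\Gamma(U)-\Delta$. The terms in $\dot U$ cancel by (11), leaving $w=\Gamma(U)/v=UL/v$. Thus $vw^2\le UL^2$. The ratio $\Gamma(U)/v$ depends on $v$ only through $U$, so a second differentiation gives
$$z=-\dot U\,\frac{kw}U(g'-1)=\frac U{v^2}\cdot\frac{k\kappa^2}{1+(k-1)\kappa}\le\frac1v.$$

*Step 2: (13) propagates to smaller $u$.* We have $w>0$ by (12). By (8), (11) and (12),
$$\Big(\log\frac w{L\sqrt u}\Big)'=\frac{g'n}{u^2L}-\frac1{2u}=\frac1{2u}\Big(\coth\frac L2-\frac2L\Big)\ge0.$$
This proves the first inequality of (13). Together with (8), it gives $g''w^2/u\ge-g'/v$. Therefore
$$(z-1/v)'\ge\frac{kg'}u(z-1/v).$$
Since $z-1/v\le0$ at $\tau$, an integrating factor shows that $z-1/v\le0$ for all smaller $u$. In particular,
$$\partial_v^2N\le1/v=\varphi''(v).$$

*Step 3: $N$ has no kinks along the line.* Step 1 and (12) give
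$$\partial_vN=\frac{\tau L(\tau)}v\exp\Big(-\int_0^\tau\frac{kg'}u\,du\Big).$$
This expression is positive and continuous wherever $N>0$, including at exceptional values. Hence $\{v:N>0\}$ is a half-line $(v_0,\infty)$, and $v_0>0$ because $N$ vanishes near the boundary. At $u_*=\min(\tau,\min_jx_j)$ we have $n(u_*)=N$, so (13) gives $\partial_vN\le g(N/u_*)$. This tends to $0$ as $v\downarrow v_0$.

Thus $N-\varphi(v)$ is continuously differentiable on $(0,\infty)$, and its second derivative is nonpositive outside a finite set. It is therefore concave. ∎

### A.4. Proof of Lemma 4.1

**The limit $b\to0$.** Fix $m$, the value of $S$ and a finite test, and ignore the query limits for now. During a stage on candidate $s$, let $\zeta=\log x^j(s)$. Let $W$ be the total weight of the other candidates at replica $j$, which is constant during the stage. Put $\pi=e^\zeta/(e^\zeta+W)$ and $V=1/(\pi(1-\pi))$.

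By (2), each query adds a $\mathcal N(\pm bV,2bV)$ increment to $\zeta$, with the plus sign when $s=S$. This is exactly the Euler scheme with step $b$ for
$$d\zeta=\pm V\,dt+\sqrt{2V}\,dZ_t,$$
where $Z$ is a Brownian motion and $t$ is the budget spent.

Euler schemes with bounded Lipschitz coefficients and convergent initial states converge in law to the corresponding diffusion, uniformly on compact time intervals [18]. We apply this with $W$ as a constant extra coordinate. The coefficients are smooth and nondegenerate on $[\log a_i,\log c_i]$, so the exit time and exit position converge as well. There are finitely many stages in total, so all outcomes and durations converge jointly. It suffices to analyze the limiting process, with strict budget inequalities.

**The limiting process.** In the clock $d\omega=2V\,dt$, the process $\zeta$ is a Brownian motion with drift $\pm\frac12$, whatever $W$ is. We can therefore build the run from independent Brownian motions, one for each candidate and stage.

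For a wrong candidate, $e^\zeta$ is a martingale, so stage $i$ is passed with probability $\theta_i$. For the true candidate, $e^{-\zeta}$ is a martingale, which gives $\theta_ic_i/e_i$.

Let $\xi^j(s)=\frac12\int e^\zeta d\omega$, integrated over the stages of $s$ at replica $j$. For wrong candidates these variables are i.i.d. Itô's formula for $\varphi(e^\zeta)$ shows that their mean is $C_j$. The budget spent satisfies
$$dt=\tfrac12\pi(1-\pi)\,d\omega\le\frac{e^\zeta}{2W}\,d\omega.\tag{14}$$

**Part 1.** Run stage 1 on all candidates, then stage 2 on the survivors, and so on. After any stage, a wrong candidate's weight has mean $1$. At every moment, the other wrong candidates form two consecutive blocks, each with i.i.d. weights. The law of large numbers for partial sums gives $W\ge(1-o(1))m$ throughout, with probability tending to one as $m\to\infty$.

The true candidate's $\xi^j$ is finite, with a law independent of $m$. By (14), with probability tending to one, replica $j$ spends at most $C_j+o(1)<B_j$, and $(\hat p+o(1))m$ candidates are accepted. The true candidate is accepted with probability $\hat q$. The adversary outputs the accepted list, or the empty list if a size or budget limit is exceeded.

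**Part 2.** Truncate the test at a stage $I$ with $\theta_1\cdots\theta_I\le m^{-2}$, and test the candidates one at a time. Output the current candidate as soon as it is accepted or a replica runs out of queries.

With probability at least $1-1/m$, every wrong candidate is rejected and behaves as in the untruncated test. In that test its weight at replica $j$ is a martingale with $\mathbb E\varphi\le C_j$. The martingale is thus uniformly integrable, and its final value has mean $1$.

As in part 1, with probability tending to one, all candidates preceding $S$ are rejected within budget. The adversary then outputs $S$ unless the test rejects it, which has probability at most $1-\hat q$. ∎

### A.5. Proof of Theorem 4.2

Fix $0<\alpha<\beta$ and a grid $\alpha=l_0<\dots<l_I=\beta$. In round $i=0,\dots,I-1$, run the stages
$$\big(j,\ y(l_i)e^{-l_i},\ y(l_{i+1})\big),\qquad j=1,\dots,K.$$
Consider one such stage, and write $l=l_i$, $\delta=l_{i+1}-l_i$, $y=y(l)$ and $a=ye^{-l}$. By (5), $y'=(y-a)/\psi$. Up to $O(\delta^2)$:

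- a wrong candidate fails with probability $\delta/\psi$;
- the true candidate fails with probability $(a/y)\,\delta/\psi=e^{-l}\delta/\psi$;
- the bracket in (4) equals $\frac\delta\psi\big(a\log\frac ay-a+y\big)=\frac\delta\psi\,y\,(1-e^{-l}-le^{-l})$.

As the mesh tends to zero, $\hat p$ and $\hat q$ converge to the values $p$ and $q$ in (3). By (6),
$$C_j\to\psi(\alpha)\int_\alpha^\beta\frac{1-e^{-l}-le^{-l}}{\psi(l)^2}\,dl=\psi(\alpha)\Big[\frac l{\psi(l)}\Big]_\alpha^\beta=\frac{d_K(q\|p)}K.\tag{15}$$

*Part 1.* Choose $q$ slightly below $q_K(p,B)$, so that $d_K(q\|p)<B$. Take the corresponding $(\alpha,\beta)$, increase $\beta$ slightly, and use a fine grid. Then $\hat p<p$, $C_j<B/K$, and $\hat q$ is as close to $q$ as we wish. Apply Lemma 4.1(1) to the attack of listing at most $pm$ candidates that include $S$. Its prior success rate is at most $p$.

*Part 2.* Take $\beta=\infty$ and any $\alpha$ with $1-e^{-\alpha}<(K-1)B/K$. The integral expression in (15) now equals $(1-e^{-\alpha})/(K-1)<B/K$. On each unit interval, choose the grid so fine that the errors in log survival probability and the relative errors in cost have an arbitrarily small sum over all intervals. Then $\hat p=0$, $C_j<B/K$, and $\hat q$ is arbitrarily close to $\exp(-\int_\alpha^\infty Ke^{-l}/\psi)$. The supremum of this quantity over admissible $\alpha$ is $q_K(0,B)$. Apply Lemma 4.1(2). ∎

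### A.6. Proof of Theorem 4.3

Fix a small $\varepsilon>0$. Put $\Lambda_{r+1}=1/p$ and $\Lambda_i=\log\Lambda_{i+1}$, so that $\Lambda_1=\log^{(r)}(1/p)$.

**Upper bound.** Let $A_i=\Lambda_{i+1}^{1-\varepsilon}$. Let $E_i$ be the event that $i$ is the first index for which the coordinate $\ell^j(S)$ queried in session $i$ ends that session above $A_i$. On $E_i$, the density in Lemma 3.2 at the end of session $i$ is at most
$$A_1\cdots A_{i-1}\,\ell^j\le A_1\cdots A_{i-1}\,\frac{\varphi(\ell^j)}{\log A_i-1}.$$
The end of a session is a bounded stopping time, and $\sum_j\varphi(\ell^j_t)$ is a nonnegative submartingale under $P_S\otimes Q$. Hence, in the real interaction,
$$\Pr[E_i]\le\frac{A_1\cdots A_{i-1}\,B}{(1-\varepsilon)\Lambda_i-1}.$$
If no $E_i$ occurs, the final density is at most $A_1\cdots A_r$. This case contributes at most $pA_1\cdots A_r$ to the success rate.

For small $p$ and $2\le i\le r+1$, we have $A_1\cdots A_{i-1}\le\Lambda_i^{1-\varepsilon/2}$. The success rate is therefore at most
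$$\frac B{(1-\varepsilon)\Lambda_1-1}+O\big(e^{-\varepsilon\Lambda_1/2}\big).$$

**Lower bound.** Use $r$ stages alternating between replicas 1 and 2, starting with replica 1. Set $\eta=(1-2\varepsilon)B/\Lambda_1$ and
$$c_i=\Lambda_{i+1}^{1+\varepsilon},\qquad a_1=1-\eta,\qquad a_i=\varepsilon\quad(i\ge2).$$
The true candidate passes stage $i$ with probability at least $1-a_i/e_i$, so $\hat q\ge\eta(1-\varepsilon)^{r-1}$. Since $\theta_i\le e_i/c_i$, telescoping gives $\hat p\le1/c_r<p$, and also $\theta_1\cdots\theta_{i-1}\le1/(c_{i-1}e_i)$ for $i\ge2$.

The bracket in (4) equals $\theta_ic_i\log(c_i/e_i)+(1-\theta_i)a_i\log(a_i/e_i)$, which is at most $\theta_ic_i\log c_i$. For small $p$, stage 1 therefore costs at most
$$(1+o(1))\,\eta\,(1+\varepsilon)\Lambda_1\le(1-\varepsilon)B,$$
and each later stage costs at most $(\log c_i)/c_{i-1}=(1+\varepsilon)\Lambda_i^{-\varepsilon}=o(1)$.

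Apply Lemma 4.1(1) with $B_1=(1-\varepsilon/2)B$, $B_2=\varepsilon B/2$ and an arbitrarily small tolerance. This gives an $r$-session attack with prior success rate at most $p$ and success rate arbitrarily close to $\hat q$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎
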